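# Sharpness at Convergence of SGD in a Minimalist Model: Dataset Difficulty and the Stochastic Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

For a depth-$D$ linear network of width one, Yoo, Song, and Yun (2025) showed that balanced gradient flow, if it reaches a global minimizer, ends at sharpness about $\hat S_D=\sigma_1^2Q^{(D-1)/D}/N$, where $Q$ is the dataset difficulty. We extend this law to mini-batch SGD with a constant step size, at every depth, and we prove convergence instead of assuming it. The outcome is governed by one dimensionless step size $\kappa$. For arbitrary interpolable data and moderate step sizes, SGD converges almost surely. Under mild further conditions, it ends flatter than GD in expectation, by a relative amount of order $\kappa$. For difficult data with nearly orthonormal mini-batches, which includes single-sample SGD on normalized inputs, we allow every $\kappa>0$, even when the gradient flow solution is unstable. With high probability, SGD then reaches a global minimizer with sharpness of order $\hat S_D/(1+\kappa)$. Our upper and lower bounds differ by a constant that does not depend on depth.

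## 1. Introduction

Sharpness tends to grow during training. How far it grows depends on the dataset, the depth, the batch size, and the learning rate (Cohen et al., 2021). Yoo et al. (2025) reproduce all four effects in a deep linear network of width one. Their main result (Theorem 4.6 and Corollary 5.4) explains the first two. It gives two-sided bounds on the sharpness reached by balanced gradient flow, with leading term $\hat S_D$.

That result assumes convergence, and it involves neither the batch size $B$ nor the learning rate $\eta$. For SGD, Yoo et al. compute the effect of a single update at depth two (their Theorem 5.9), and they point out that this does not determine the final sharpness. Moreover, $\hat S_D$ grows without bound with $Q$. At any fixed learning rate, a sufficiently difficult dataset therefore makes the predicted minimizer unstable.

We follow discrete SGD from initialization to convergence. Let $R$ be the largest input norm, and set
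$$\kappa:=\frac{\eta R^2Q^{(D-1)/D}}{B}.$$
Our contributions are as follows.

- In Section 3, we pair the layer imbalance with a monotone potential. This replaces the convergence assumption by a condition on the initialization.
- In Section 4.1, we prove that SGD converges for any batch size and any interpolable dataset, with a step size that does not shrink with the condition number. We also give matching bounds on the gap between the final sharpness of GD and of SGD (Theorem 4.1).
- In Section 4.2, we prove our main result (Theorem 4.4). For difficult datasets with nearly orthonormal mini-batches, and for any $\kappa$, SGD converges with high probability, and its final sharpness satisfies
$$\frac1{S_{\rm SGD}}\asymp\frac1{\hat S_D}+\frac{\eta NR^2}{B\sigma_1^2}.$$
All four factors appear in this formula, and its first term is the law of Yoo et al.

### 1.1 Related Works

**Sharpness of Linear Networks.** Mulayoff and Michaeli (2020) and Marion and Chizat (2024) bound the sharpness of the flattest minimizers and of gradient flow solutions. Fang et al. (2026) compute the sharpness of the flattest and the balanced minimizers exactly, for wide networks. They also prove local convergence of GD to stable minimizers. These results do not say which stable minimizer SGD selects (see Remark 4.5).

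**Large Step Sizes in Minimalist Models.** Zhu et al. (2023), Kreisler et al. (2023), and Beneventano and Woodworth (2025) analyze GD with a single data point. Liu et al. (2025) treat a two-dimensional input with a clipped update. Our datasets have arbitrary size and dimension, and the update is unmodified.

**Stochastic Edge of Stability.** Stability thresholds specific to SGD were identified by Wu and Su (2023), Agarwala and Pennington (2024), and Andreyev and Beneventano (2024). The threshold in our upper bound is an instance of this known phenomenon. Liao et al. (2026) extend the self-stabilization theory of Damian et al. (2023) to SGD. They work on a finite time window and assume progressive sharpening, and their sharpness gap requires a stationarity assumption. Xu et al. (2026) solve a deep linear model with noisy labels under a minimal-fluctuation ansatz as $\eta\to0$. Our hypotheses concern only the data, the step size, and the initialization.

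**Implicit Bias of SGD.** For diagonal networks, Pesme et al. (2021) and Even et al. (2023) relate the effect of noise to the loss or the squared gradients accumulated during training. Even et al. prove convergence below a step size threshold and describe the limit above it when convergence occurs. We borrow their accounting idea. Our potential $M$ is a dual form of the mirror potential for single-neuron and rank-one networks (Azulay et al., 2021; Lyu and Zhu, 2023). The main new step here is to control the trajectory for all time when the gradient flow solution is unstable.

## 2. Minimalist Model and Problem Setup

**Task.** Let $X\in\mathbb R^{N\times d}$ have rows $x_i^\top$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. We assume $0\ne y\in{\rm col}(X)$; the inclusion is automatic if $r=N$. Let $\beta$ be the minimum-norm solution of $X\beta=y$. The *dataset difficulty* of Yoo et al. is $Q=\|\beta\|^2$. We write $R=\max_i\|x_i\|$.

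**Minimalist Model.** The parameter $\theta$ consists of a vector $u\in\mathbb R^d$ and $D-1\ge1$ scalar weights with product $p$. The outputs, residuals, and loss are
$$f=pXu,\qquad z=f-y,\qquad L=\frac{\|z\|^2}{2N}.$$
We initialize all scalar weights at one value $v_0>0$. Up to signs, this is weaker than balancedness. By symmetry the scalar weights keep a common value $v$, so $p=v^{D-1}$. The component of $u$ in $\ker X$ plays no role, and we discard it.

**Optimizers.** Gradient flow (GF) is $\dot\theta=-\nabla L$. At each step, SGD draws an independent uniform subset $b\subset[N]$ of size $B$. It then takes a gradient step of size $\eta$ on $\|z_b\|^2/(2B)$, where the subscript $b$ selects rows. GD is the case $B=N$.

**Sharpness.** Let $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$. We write $S_{\rm GF}$, $S_{\rm GD}$, and $S_{\rm SGD}$ for its values at the limits of the three optimizers, started from the same point.

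**Normalization.** Replace $X,y,\theta,\eta$ by
$$X/R,\qquad y/(R\sqrt Q),\qquad \theta/Q^{1/(2D)},\qquad \eta R^2Q^{(D-1)/D}.$$
This maps trajectories to trajectories and preserves $\kappa$ and $S/\hat S_D$. Unless we refer to the original units, we therefore take
$$R=Q=1,\qquad \kappa=\eta/B,\qquad \hat S_D=\sigma_1^2/N.$$

## 3. Sharpness at the Gradient Flow Solution

**Definition 3.1 (Layer Imbalance and Alignment Potential).**
$$C:=\|u\|^2-v^2,\qquad M:=\langle\beta,u\rangle-\frac{v^{D+1}}{D+1}.$$

At a global minimizer with $v>0$ we have $u=\beta/p$, so $C=v^{2-2D}-v^2$. The right side decreases strictly from $+\infty$ to $-\infty$. Hence each value of $C$ determines exactly one such minimizer.

There the Hessian equals the Gauss–Newton matrix. The Jacobian consists of the block $pX$ and $D-1$ copies of the column $y/v$. As in Yoo et al., this gives
$$\frac S{\hat S_D}=F(v^2),\qquad F(x):=\frac1{\sigma_1^2}\lambda_{\max}\Big(x^{D-1}XX^\top+\frac{D-1}{x}yy^\top\Big),\tag{1}$$
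and consequently
$$p^2\le \frac S{\hat S_D}\le p^2+\frac{(D-1)\|y\|^2}{\sigma_1^2v^2}.\tag{2}$$

**Lemma 3.2 (Convergence of gradient flow).** *If $(M_0)_+^2-C_0>0$, then GF converges to the global minimizer with $v>0$ and $C=C_0$.*

Here $(x)_+=\max\{x,0\}$. The condition holds whenever $\|u_0\|<v_0$. It also holds for balanced initializations with $M_0>0$. In that case $v\to1$, and (1) yields the bounds of Yoo et al.

## 4. Sharpness at the SGD Solution

### 4.1 Below the Edge of Stability

Define
$$\gamma:=\kappa\max_b\|X_b\|_2^2,\qquad \nu:=\frac{N-B}{N-1},\qquad L_0:=L(\theta_0).$$
For GD, $\gamma=\eta\hat S_D$. For single-sample SGD, $\gamma=\kappa$.

**Theorem 4.1 (Sharpness at convergence, general data).** *For every $D\ge2$ and $\alpha\in(0,1]$ there are $c_0,c_1,c_2>0$, depending only on $D$ and $\alpha$, with the following property. Suppose that*
$$\|u_0\|\le v_0\le\tfrac12,\qquad (M_0)_+^2-C_0\ge\alpha^2,\qquad\gamma\le c_0.$$

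*(i) Almost surely, SGD converges to a global minimizer and $|S_{\rm SGD}-S_{\rm GF}|\le c_2\gamma\hat S_D$.*

*(ii) Suppose also that $\|x_i\|\ge\alpha$ and $|y_i|\le\|x_i\|/2$ for all $i$, and that $\|y\|^2\le\sigma_1^2/(2D)$. Then*
$$c_1\nu\kappa-c_2\eta L_0\ \le\ \frac{S_{\rm GF}-\mathbb E\,S_{\rm SGD}}{\hat S_D}\ \le\ c_2(\nu\kappa+\eta L_0).$$
*The same bounds hold with $S_{\rm GF}$ replaced by $S_{\rm GD}$, for GD with the same $\eta$.*

The label conditions in (ii) say that no single example has more than a quarter of the total difficulty, and that the first term in (2) dominates.

In the original units, suppose that $\nu/B\ge(2c_2/c_1)\,L_0/(R^2Q)$. Then part (ii) gives
$$\frac{S_{\rm GD}-\mathbb E\,S_{\rm SGD}}{\hat S_D}\asymp\frac{N-B}{N-1}\cdot\frac{\eta R^2Q^{(D-1)/D}}{B}.$$
In this regime, the comparison left open by Yoo et al. thus holds at every depth. SGD ends flatter than GD in expectation, by an amount of order $\eta/B$ when $B\le N/2$.

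### 4.2 Beyond the Edge of Stability

We now allow $\kappa$ to be arbitrarily large, under two assumptions on the data.

**Assumption 4.2 (Difficult dataset).** $\|y\|\le\varepsilon$. In the original units, $Q\ge\varepsilon^{-2}\|y\|^2/R^2$.

Orthogonal inputs of norm $R$ have $Q=\|y\|^2/R^2$, so the dataset must be much harder than an orthogonal one. We assume no spectral gap and no lower bound on $\sigma_r$.

**Assumption 4.3 (Nearly orthonormal mini-batches).** $\|X_bX_b^\top-I\|_2\le\varepsilon$ for every batch $b$.

For $B=1$ this only asks that the inputs have nearly equal norms. Their correlations are arbitrary.

**Theorem 4.4 (Sharpness at convergence, any step size).** *For every $D\ge2$ and $\kappa,\alpha,\delta>0$ there is $\varepsilon>0$, depending only on these four numbers, with the following property. Suppose that Assumptions 4.2 and 4.3 hold, and that*
$$\|u_0\|\le\varepsilon,\qquad v_0\ge\alpha,\qquad\kappa v_0^{2D-2}\le2.$$
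*Then, with probability at least $1-\delta$, SGD converges to a global minimizer and*
$$\frac{\hat S_D}{2+2\kappa}\ \le\ S_{\rm SGD}\ \le\ (1+\delta)\min\Big\{S_{\rm GF},\ \frac{2\hat S_D}{\kappa}\Big\}.\tag{3}$$
*Suppose in addition that $\beta$ lies within distance $\sqrt\varepsilon$ of one eigenspace of $X^\top X$. Then, on the same event,*
$$S_{\rm SGD}\ \ge\ \frac{2\hat S_D}\kappa\Big(1+(2/\kappa)^{\frac D{2D-2}}\Big)^{-2}.\tag{4}$$

If $v_0\le1/2$, the GF limit has $p^{-2}=v^2+C_0\ge3/4$. For small $\delta$, the two sides of (3) then differ by a factor less than $7$, whatever $D$ and $\kappa$ are. This is the formula stated in the introduction.

For $\kappa\ge2$, the final sharpness is comparable to
$$\frac{2\hat S_D}\kappa=\frac2\eta\cdot\frac{B\sigma_1^2}{NR^2}\qquad\text{(original units)}.$$
Dataset difficulty and depth have dropped out, and this level can be far below $2/\eta$. By (4), the constant $2$ in the upper bound of (3) cannot be improved.

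All the data hypotheses can hold with large batches. For example, take unit inputs with pairwise inner products $-(1-\varepsilon^2)/(N-1)$, labels $y_i=\varepsilon/\sqrt N$, and any $B\le\varepsilon N$.

**Remark 4.5.** The lower bound in (3) cannot follow from a description of the stable minimizers. Taking $x=\varepsilon^{2/D}$ in (1) gives a global minimizer of sharpness at most $D\varepsilon^{2(D-1)/D}\hat S_D$. The theorem shows that SGD avoids these much flatter solutions.

The proof rests on the relation $\Delta C\approx\kappa p\,\Delta M$ between one-step changes. While $\kappa p^2$ is bounded and the residuals are small, this relation bounds the total squared residual over all of training. Martingale errors can then be controlled over an infinite horizon. We use this to build two barriers. One keeps $\kappa p^2$ from rising noticeably above $2$, and the other keeps the noise from driving $v$ to zero. All proofs are in Appendix A.

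## 5. Conclusion

We extended the sharpness law of the minimalist model from gradient flow to constant-step SGD. Noise lowers the final sharpness by a relative amount of order $\kappa$ for small steps. For large steps, it caps the sharpness at the stochastic edge of stability.

Several restrictions remain. Our constants depend on the initialization scale, and the $\varepsilon$ produced by the proof is far smaller than practical values. Theorem 4.4 does not cover strongly correlated mini-batches, and in particular it does not cover GD. For general spectra, the exact constant in (3) is open.

## References

- Agarwala and Pennington (2024). High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261.
- Andreyev and Beneventano (2024). Edge of stochastic stability: Revisiting the edge of stability for SGD. Preprint.
- Azulay, Moroshko, Nacson, Woodworth, Srebro, Globerson, and Soudry (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. ICML.
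- Beneventano and Woodworth (2025). Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137.
- Cohen, Kaur, Li, Kolter, and Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Damian, Nichani, and Lee (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR.
- Even, Pesme, Gunasekar, and Flammarion (2023). (S)GD over diagonal linear networks: Implicit regularisation, large stepsizes and edge of stability. NeurIPS.
- Fang, Calhoun, and Bi (2026). Minimal sharpness of linear networks. arXiv:2612.07630.
- Kreisler, Nacson, Soudry, and Carmon (2023). Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML.
- Liao, Kolomvaki, and Kyrillidis (2026). SGD at the edge of stability: The stochastic sharpness gap. arXiv:2604.21016.
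- Liu, Zhang, Du, and Zhao (2025). A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809.
- Lyu and Zhu (2023). Implicit bias of (stochastic) gradient descent for rank-1 linear neural network. NeurIPS.
- Marion and Chizat (2024). Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS.
- Mulayoff and Michaeli (2020). Unique properties of flat minima in deep networks. ICML.
- Pesme, Pillaud-Vivien, and Flammarion (2021). Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. NeurIPS.
- Wu and Su (2023). The implicit regularization of dynamical stability in stochastic gradient descent. ICML.
- Xu, Beneventano, Chuang, and Ziyin (2026). Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065.
- Yoo, Song, and Yun (2025). Understanding sharpness dynamics in NN training with a minimalist example: The effects of dataset difficulty, depth, stochasticity, and more. ICML. arXiv:2506.06940.
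- Zhu, Wang, Wang, Zhou, and Ge (2023). Understanding edge-of-stability training dynamics with a minimalist example. ICLR.

## Appendix A. Technical Details

We write $\Delta$ for the change from step $t$ to step $t+1$, and $\mathbb E_t$ for expectation over the batch of step $t$ given the past. Time indices are omitted when they are clear. Set
$$q:=B/N,\qquad \ell:=\mathbb E_t\|z_b\|^2=q\|z\|^2.$$

### A.1 One-Step Identities and a Convergence Criterion

For $v>0$, the SGD update is
$$\Delta u=-\kappa pX_b^\top z_b,\qquad\Delta v=-\frac{\kappa\langle z_b,f_b\rangle}v=\frac{\langle u,\Delta u\rangle}v.\tag{5}$$
Note that $\langle\beta,\Delta u\rangle-v^D\Delta v=\kappa p\|z_b\|^2$. Therefore, for some $\tilde v$ between $v_t$ and $v_{t+1}$,
$$\Delta C=\|\Delta u\|^2-(\Delta v)^2,\qquad\Delta M=\kappa p\|z_b\|^2-\tfrac D2\tilde v^{D-1}(\Delta v)^2.\tag{6}$$

**Lemma A.1.** *Suppose that $v$ stays in a compact subset of $(0,\infty)$, that $z\to0$, and that $C$ converges. Then the trajectory converges to a global minimizer.*

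*Proof.* Since $X$ is injective on its row space, $pu\to\beta$. Hence $v^{2-2D}-v^2=C+o(1)$. The left side is strictly monotone in $v$, so $v$ converges, and then $u$ converges. ∎

### A.2 Proof of Lemma 3.2

While $v>0$, the same computation gives $\dot C=0$ and $\dot M=p\|z\|^2/N\ge0$. Thus $\|u\|\ge M\ge M_0$, and
$$v^2=\|u\|^2-C_0\ge(M_0)_+^2-C_0>0.$$
We also have $v^{D+1}/(D+1)\le\sqrt{v^2+C_0}-M_0$. So $v$, $u$, and $M$ are bounded, and $\int_0^\infty\|z\|^2dt<\infty$. Since $\|z\|$ is nonincreasing, $z\to0$. Now apply Lemma A.1. ∎

### A.3 Proof of Theorem 4.1

In this subsection, $c>0$ and the constants in $O(\cdot)$ depend only on $D$ and $\alpha$. We take $c_0$ sufficiently small.

**Convergence.** Consider the region $\alpha/2\le v\le4$, $\|u\|\le4$. It contains the initialization, because $v_0^2\ge(M_0)_+^2-C_0$. In this region $\|z_b\|$ and $\|f_b\|$ are $O(\|X_b\|_2)$. By (5) and (6), every step has length $O(\gamma)$, and
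$$\Delta M=(1+O(\gamma))\kappa p\|z_b\|^2\ge0,\qquad|\Delta C|=O(\gamma)\,\Delta M.$$
Up to and including a first exit time, we therefore have $v>0$, $M_0\le M=O(1)$, and $C=C_0+O(\gamma)$. It follows that
$$v^2\ge\alpha^2-O(\gamma),\qquad\|u\|\le v+\tfrac12,\qquad\frac{v^{D+1}}{D+1}\le\|u\|-M_0\le v+\tfrac32.$$
The last inequality forces $v<3$. So no exit occurs, for any sequence of batches.

Consequently $\kappa\sum_t\|z_b\|^2=O(1)$, and $C$ converges. Taking expectations gives $\kappa\,\mathbb E\sum_t\ell_t=O(1)$, so $z\to0$ almost surely. Lemma A.1 gives convergence.

Put $G=C_\infty-C_0=O(\gamma)$. On the relevant range, the derivative of $x^{1-D}-x$ lies in $[-O(1),-1]$. Hence $v_{\rm GF}^2-v_\infty^2$ equals $G$ times a factor in $[c,1]$. Since $\|y\|\le\sigma_1$, the function $F$ is $O(1)$-Lipschitz on this range. This proves (i).

**From imbalance to sharpness.** Assume the hypotheses of (ii). At a point where $F$ is differentiable, let $g$ be a unit top eigenvector of the matrix in (1). Then
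$$xF'(x)=(D-1)\Big(F(x)-\frac{D\langle y,g\rangle^2}{x\sigma_1^2}\Big)\ge(D-1)\Big(x^{D-1}-\frac1{2x}\Big).$$
Since $C_0\le0$, we have $v_{\rm GF}\ge1$ and $v_\infty\ge1-O(\gamma)$. Therefore
$$(S_{\rm GF}-S_{\rm SGD})/\hat S_D=\lambda G\quad\text{for a random }\lambda\in[c,O(1)].\tag{7}$$

**Total squared movement.** For any vectors $a_1,\dots,a_N$, sampling without replacement gives
$$\mathbb E\Big\|\sum_{i\in b}a_i\Big\|^2=q\nu\sum_i\|a_i\|^2+\frac{B(B-1)}{N(N-1)}\Big\|\sum_ia_i\Big\|^2.\tag{8}$$
Thus $\mathbb E_t\|\Delta\theta\|^2\le\eta^2\|\nabla L\|^2+O(\kappa^2\nu\ell)$.

On our convex region, $\|\nabla^2L\|_2=O(\sigma_1^2/N)$. Also $\eta\sigma_1^2/N\le\gamma$, because $\mathbb E X_b^\top X_b=qX^\top X$. Taylor's theorem gives
$$\eta\,\mathbb E_t\Delta L\le-\eta^2\|\nabla L\|^2+O(\gamma)\,\mathbb E_t\|\Delta\theta\|^2.$$
Add these two inequalities and sum over $t$. With $V:=\sum_t\|\Delta\theta\|^2$, we obtain
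$$\mathbb EV=O(\nu\kappa+\eta L_0).\tag{9}$$
Since $|G|\le V$, the upper bound in (ii) follows from (7).

**Lower bound.** Let $\Pi$ be the orthogonal projection onto $u^\perp$. We have $\|u\|^2/v^2\le1+O(\gamma)$, so (5) and (6) give
$$G\ge G'-O(\gamma)V,\qquad G':=\sum_t\|\Pi\Delta u\|^2.\tag{10}$$
Call $u$ *aligned* if $\|u\|>1/2$ and $\big\|u/\|u\|-\beta\big\|\le1/4$. For aligned $u$, the assumption $|y_i|\le\|x_i\|/2$ implies $\|\Pi x_i\|^2\ge\frac7{16}\alpha^2$. By (8),
$$\mathbb E_t\|\Pi\Delta u\|^2\ge c\kappa^2\nu\ell.\tag{11}$$

It remains to show that aligned steps carry a constant share of the growth of $M$. Define
$$\bar M(u)=\langle\beta,u\rangle-\frac{(\|u\|^2-C_0)^{(D+1)/2}}{D+1}.$$
This function is strictly concave, and its maximizer is $u_{\rm GF}$. Call its maximum $M^\star$. The vector $u_{\rm GF}$ is a positive multiple of $\beta$. Its norm exceeds $1/2$, since otherwise $v_{\rm GF}^2\le1/2$.

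The function $\bar M$ depends only on $\|u\|\in[0,4]$, $\langle\beta,u\rangle$, and $C_0\in[-\frac14,0]$. By compactness, there is $c_3=c_3(D)>0$ such that $\bar M(u)\ge M^\star-2c_3$ implies that $u$ is aligned. In particular, $M_0<M^\star-2c_3$.

We have $M_t=\bar M(u_t)+O(\gamma)$ and $M_\infty=M^\star+O(\gamma)$. So the steps with $M_t\ge M^\star-c_3$ are aligned, and together they raise $M$ by at least $c_3-O(\gamma)$. Hence $\kappa\sum_{\rm aligned}\|z_b\|^2\ge c$ almost surely. Taking expectations and using (11) gives $\mathbb EG'\ge c\nu\kappa$.

By (7) and (10), $\lambda G\ge cG'-O(\gamma)V$. Together with (9), this proves the lower bound.

Finally, GD with the same $\eta$ satisfies the step size condition, because $\eta\sigma_1^2/N\le\gamma$. It has $\nu=0$, so $|S_{\rm GF}-S_{\rm GD}|=O(\eta L_0)\hat S_D$. Enlarging $c_2$ completes the proof. ∎

### A.4 Auxiliary Lemmas for Theorem 4.4

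From now on, $c>0$ and the constants in $O(\cdot)$ depend only on $D,\kappa,\alpha$. We take $\varepsilon$ sufficiently small and put
$$\zeta=\varepsilon^{1/14},\qquad\mu=\zeta^{10},\qquad s=\kappa p^2,\qquad w=1/p,\qquad e=u-w\beta.$$
Then $z=pXe$.

**Slow and fast modes.** Choose an orthonormal basis of the row space in which $X^\top X={\rm diag}(\sigma_i^2)$ and all $\beta_i\ge0$. Call $i$ *slow* if $\sigma_i^2\le\mu$, and *fast* otherwise. The superscripts ${\rm lo}$ and ${\rm hi}$ denote the slow and fast parts of a vector, and $z^{\rm lo}:=pXe^{\rm lo}$. Let
$$A={\rm diag}\big(\min\{1,\sigma_i^2/\mu\}\big),\qquad \|x\|_A^2=x^\top Ax,\qquad n=\|e\|_A.$$
The definitions and the two assumptions give
$$\|\beta\|_A\le\zeta^9,\qquad\|z\|\ge p\sqrt\mu\,n,\qquad\|Xe^{\rm lo}\|\le\sqrt\mu\,n,\qquad\|z_b\|\le2pn.\tag{12}$$
From (5) we also have
$$\mathbb E_t\Delta u_i=-qs\sigma_i^2e_i,\qquad\|\Delta u^{\rm lo}\|\le\kappa p\sqrt\mu\,\|z_b\|.\tag{13}$$

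For slow $i$, define $\phi_i$ by $\phi_{i,0}=0$ and $\Delta\phi_i=qs\sigma_i^2(w-\phi_i)$. Let $\bar u$ have slow coordinates $\phi_i\beta_i$ and fast coordinates zero. Put $\xi=u^{\rm lo}-\bar u$.

**Stopping time.** Let
$$\rho_0=\min\{\alpha,1,(12\kappa)^{-1/2}\},\qquad\rho_j=2^{-j}\rho_0,\qquad m=\lceil24\kappa^2\rceil+1.$$
Let $\tau$ be the first time at which one of the following conditions fails:
$$\text{(a) }\|\xi\|\le\zeta^4,\qquad\text{(b) }s\le2+\zeta^3,\qquad\text{(c) }n\le\zeta,\qquad\text{(d) }v>\rho_m.$$
All four hold at $t=0$, where $n_0=O(\zeta^9)$. For $t<\tau$, (5) and (12) give
$$\|z_b\|,\|f_b\|=O(\zeta),\qquad\|\Delta u\|,|\Delta n|=O(\|z_b\|),\qquad|\Delta v|=O(\zeta\|z_b\|).\tag{14}$$
In particular, $n_{t+1}=O(n_t)$, and $c\le v_t\le O(1)$ for $t\le\tau$. Since $qs\sigma_i^2\le1$ for slow $i$, we also have
$$0\le\phi_{i,t}\le\max_{t'<t}w_{t'}\qquad(1\le t\le\tau).\tag{15}$$

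**Lemma A.2 (Residual budget).** *For $t<\tau$,*
$$0\le\Delta C\le\big(\sqrt{2\kappa}+O(\zeta^2)\big)\Delta M,\tag{16}$$
$$\mathbb E_t|\Delta v|=O(\ell+\varepsilon q\|z\|),\qquad n\,\mathbb E_t|\Delta v|=O(\zeta\ell).\tag{17}$$
*Moreover, $\|u_t\|=O(1)$ for $t\le\tau$, and*
$$\sum_{t<\tau}\|z_b\|^2=O(1),\qquad \mathbb E\sum_{t<\tau}\ell_t=O(1).$$

*Proof.* By (6), (14), and Assumption 4.3,
$$\Delta C=(1+O(\zeta^2))\kappa^2p^2\|z_b\|^2,\qquad\Delta M=(1+O(\zeta^2))\kappa p\|z_b\|^2.$$
Since $\kappa p=\sqrt{\kappa s}$, condition (b) gives (16). Summing (16) gives $\|u_t\|^2\le O(1+\|u_t\|)$. So $u_t$ and $M_t$ are $O(1)$. Summing $\Delta M$ now bounds $\sum\|z_b\|^2$, and taking expectations bounds $\mathbb E\sum\ell_t$.

For (17), write $\langle z_b,f_b\rangle=\|z_b\|^2+\langle z_b,y_b\rangle$. Cauchy–Schwarz gives $\mathbb E_t\|z_b\|\|y_b\|\le\varepsilon q\|z\|$, which proves the first bound. The second follows from $n\le\zeta$ and $n\varepsilon=O(\zeta^9\|z\|)$. ∎

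**Lemma A.3 (Uniform drift bound).** *Let $\omega_t$ be determined by the batches up to step $t$, and let $\lambda>0$ be deterministic. Suppose that $\mathbb E_t\omega_t\le\lambda\ell_t$ and $|\omega_t|\le\lambda\|z_b\|$ for $t<\tau$. Then*
$$\mathbb E\sup_{t_1\le t_2\le\tau}\ \sum_{t_1\le t<t_2}\omega_t=O(\lambda).$$

*Proof.* Over any interval, the conditional means sum to at most $\lambda\sum_{t<\tau}\ell_t$. The stopped martingale part has second moment at most $\lambda^2\,\mathbb E\sum_{t<\tau}\ell_t$. Apply Lemma A.2 and Doob's $L^2$ inequality. ∎

**Lemma A.4 (Growth of $n$).** *For $t<\tau$, let $n'=\|e+\Delta u\|_A$. Then $|n_{t+1}-n'|=O(\zeta^9|\Delta v|)$, and*
$$n'^2-n^2=\kappa\big(s-2+O(\mu)\big)\|z_b\|^2+\chi,$$
*where $0\le\mathbb E_t\chi\le2\kappa q\|z^{\rm lo}\|^2$ and $|\chi|=O(\sqrt\mu\,n\|z_b\|)$.*

*Proof.* The first claim follows from $\Delta e=\Delta u-\beta\Delta w$ and (12). Expanding the square gives
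$$n'^2-n^2=-2\kappa\|z_b\|^2+\kappa s\|X_b^\top z_b\|_A^2+\chi,\qquad\chi:=2\kappa p\langle X_b(I-A)e,z_b\rangle.$$
Since $0\preceq X_b(I-A)X_b^\top\preceq\mu I$, we have $\|X_b^\top z_b\|_A^2=(1+O(\mu))\|z_b\|^2$. Next,
$$\mathbb E_t\chi=2\kappa qp^2\sum_{\rm slow}\sigma_i^2(1-A_{ii})e_i^2,$$
which lies in the stated range. Finally, $\|X_b(I-A)e\|\le\|Xe^{\rm lo}\|\le\sqrt\mu\,n$. ∎

**Lemma A.5 (A scalar inequality).** *Let $0<a\le\min\{w,W\}$ and $s',\beta_i\ge0$. If $w>W$, assume also that $s'w\le a$. Put $k=(1-W/w)_+$. For $x\in\mathbb R$, let $\pi(x)$ be the nearest point of $[a\beta_i,W\beta_i]$, and put $r=w\beta_i-x$. Then*
$$r\,(x-\pi(x))\le k\,r\,(x-s'r).$$

*Proof.* If $w\le W$, then $k=0$ and $w\beta_i$ lies in the interval. The left side is then nonpositive.

Otherwise put $h=W/w=1-k$, and note that $s'\le h$. Let $T(x)=k(x-s'r)-(x-\pi(x))$. We must show that $rT(x)\ge0$.

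- If $x\ge W\beta_i$, then $T(x)=(h-ks')r$, and $h-ks'\ge0$.
- If $a\beta_i\le x\le W\beta_i$, then $0\le r\le w\beta_i$, so $T(x)\ge k(a-s'w)\beta_i\ge0$.
- If $x\le a\beta_i$, then $r\ge0$. Here $T$ is affine with slope $k(1+s')-1\le(1-h)(1+h)-1\le0$. So $T(x)\ge T(a\beta_i)\ge0$. ∎

### A.5 Proof of Theorem 4.4

Steps 1 to 4 bound, in turn, the probability that $\tau<\infty$ and that (a), (b), (c), or (d) fails at time $\tau$.

**Step 1: the slow modes follow their mean dynamics.** By (13), $\xi_{t+1}$ equals $(I-qsX^\top X)\xi_t$ plus a conditionally centered term with second moment $O(\mu\ell)$. The matrix is a contraction on the slow modes. So Lemma A.2 gives $\mathbb E\|\xi_{t\wedge\tau}\|^2=O(\mu)$ for all $t$. By Markov's inequality, (a) fails at $\tau$ with probability $O(\zeta^2)$.

For $t<\tau$, (15) gives $\|X\bar u\|=O(\|y\|)$. Together with (a), this yields
$$\|z^{\rm lo}\|=O(\varepsilon+\sqrt\mu\,\zeta^4)=O(\zeta^9).\tag{18}$$

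**Step 2: the upper barrier.** Suppose that $t<\tau$, $s\ge2+2\zeta^4$, and $n>0$. Lemma A.4 gives $n'^2\ge n^2(1+x)$, where
$$x=\frac{\kappa\zeta^4\|z_b\|^2+\chi}{n^2},\qquad|x|=O(\zeta^4\|z_b\|/n)=O(\zeta^4).$$
Using $\sqrt{1+x}\ge1+x/2-x^2/2$ and then (12), we get
$$\mathbb E_tn'-n\ge\big(\kappa\zeta^4/2-O(\zeta^8)\big)\frac{\ell}{n}\ge c\zeta^9q\|z\|.$$
The final bound also holds when $n=0$, since then $z=0$.

At times with $s\ge2+2\zeta^4$, define
$$\omega_t=-\kappa\langle z_b,y_b\rangle/v-\zeta^4\Delta n\ \ge\ \Delta v-\zeta^4\Delta n.$$
At all other times put $\omega_t=0$. Then $|\omega_t|=O(\zeta^4\|z_b\|)$. At the former times, Lemma A.4, (17), and $\varepsilon=\zeta^{14}$ give
$$\mathbb E_t\omega_t\le\big(O(\zeta^{14})-c\zeta^{13}\big)q\|z\|+O(\zeta^{13}\ell)\le O(\zeta^{13}\ell).$$
So Lemma A.3 applies with $\lambda=O(\zeta^4)$.

Suppose that (b) fails at $\tau$. Let $t_1$ be the smallest time such that $s\ge2+2\zeta^4$ throughout $[t_1,\tau]$. Since $s_0\le2$, we have $t_1\ge1$. Every step before $\tau$ satisfies $\Delta v\le\kappa\|z_b\|\|y\|/v=O(\varepsilon)$, so $s_{t_1}\le2+O(\zeta^4)$. Hence
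$$\sum_{t_1\le t<\tau}\omega_t\ge v_\tau-v_{t_1}-\zeta^4n_\tau\ge c\zeta^3.$$
By Markov's inequality, this has probability $O(\zeta)$.

**Step 3: the residual stays small.** Suppose that $t<\tau$ and $n\ge\zeta^2$. Then $\|z\|\ge c\zeta^7$ by (12). So (18) gives $\mathbb E_t\chi=O(\zeta^4\ell)$. By Lemma A.4 and (b), there is a constant $K$ such that
$$\Delta(n^2)\le\omega_t:=K\big(\zeta^3\|z_b\|^2+\zeta^9n|\Delta v|\big)+\chi.$$
At times with $n<\zeta^2$, put $\omega_t=0$. By (17), Lemma A.3 applies with $\lambda=O(\zeta^3)$.

Suppose that (c) fails at $\tau$. Let $t_1\ge1$ be the smallest time such that $n\ge\zeta^2$ throughout $[t_1,\tau]$. Then $n_{t_1}=O(\zeta^2)$, so $\sum_{t_1\le t<\tau}\omega_t\ge\zeta^2-O(\zeta^4)$. This has probability $O(\zeta)$.

**Step 4: the lower barrier.** We show that each halving of $v$ uses up a fixed amount of a bounded quantity. Fix $0\le j<m$, and put
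$$\rho=\rho_j,\qquad a=2\kappa\rho,\qquad W=\rho^{1-D},\qquad s'=2s,\qquad k(v)=\big(1-(v/\rho)^{D-1}\big)_+.$$
The hypotheses of Lemma A.5 hold for $t<\tau$. Indeed, $12\kappa\rho^2\le1$ and $s\le3$ give $a\le W$ and $a^2\le\kappa/3\le w^2$. If $w>W$, then $p<\rho$, so $s'w=2\kappa p\le a$. In that case we also have $s'<1$.

Define
$$Z_j(u)=\sum_{\rm slow}{\rm dist}\big(u_i,[a\beta_i,W\beta_i]\big)^2,\qquad J=\|u^{\rm hi}\|^2+\|e^{\rm hi}\|^2.$$
The term $J$ corrects for the fast modes, in the manner of a perturbed test function in stochastic averaging. Write $r_i=-e_i$. By (13),
$$\mathbb E_t\Delta Z_j\le2qs\sum_{\rm slow}\sigma_i^2r_i\big(u_i-\pi(u_i)\big)+O(\mu\ell).\tag{19}$$
Next, $v^2=\|u^{\rm lo}\|^2+\|u^{\rm hi}\|^2-C$ and $\Delta C\le\|\Delta u\|^2$. Therefore
$$\Delta(v^2)-\Delta J\ge2\langle u^{\rm lo}-e^{\rm hi},\Delta u\rangle-2\|\Delta u\|^2-O(n|\Delta v|).$$
Assumption 4.3 gives $\mathbb E_t\|\Delta u\|^2\le qss'\sum_i\sigma_i^2r_i^2$. Using (13) and (17), we obtain
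$$\mathbb E_t\big[\Delta(v^2)-\Delta J\big]\ge2qs\Big[\sum_{\rm slow}\sigma_i^2r_i(u_i-s'r_i)+(1-s')\sum_{\rm fast}\sigma_i^2r_i^2\Big]-O(\zeta\ell).\tag{20}$$
The fast term is nonnegative whenever $k(v)>0$. Define
$$\omega_t=\Delta Z_j-k(v)\big(\Delta(v^2)-\Delta J\big).$$
By (19), (20), and Lemma A.5, $\mathbb E_t\omega_t\le O(\zeta\ell)$. By (13), (14), and $\|u^{\rm hi}\|,\|e^{\rm hi}\|=O(\zeta)$, we have $|\omega_t|=O(\zeta\|z_b\|)$. So Lemma A.3 applies with $\lambda=O(\zeta)$.

We now sum the terms weighted by $k$ over an interval $t_1\le t<t_2$ with $t_2\le\tau$. The function $k$ is Lipschitz, and $\sum_{t<\tau}(\Delta v)^2=O(\zeta^2)$. Hence
$$\sum k(v)\Delta(v^2)=\int_{v_{t_1}}^{v_{t_2}}2v\,k(v)\,dv+O(\zeta^2).$$
In the same way, $\sum k(v)\Delta(w^2)=O(1)$.

Write $J=J'+w^2\|\beta^{\rm hi}\|^2$, where $J'=2\|e^{\rm hi}\|^2+2w\langle\beta^{\rm hi},e^{\rm hi}\rangle=O(n)$. Recall that $\|\beta^{\rm hi}\|\le\zeta^9$. Summing by parts in $J'$ gives
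$$\Big|\sum k(v)\Delta J\Big|\le O(\zeta)+O\Big(\sum_{t<\tau}n|\Delta v|\Big).$$
The right side does not depend on the interval, and its expectation is $O(\zeta)$ by (17).

By Markov's inequality, the following therefore holds outside an event of probability $O(\sqrt\zeta)$. For all $j<m$ and all $t_1\le t_2\le\tau$,
$$Z_j(u_{t_2})-Z_j(u_{t_1})\le\int_{v_{t_1}}^{v_{t_2}}2v\,k(v)\,dv+\sqrt\zeta,\tag{21}$$
where $k$ is the function associated with $\rho_j$.

Suppose that (21) holds, and that (d) fails at $\tau$ while (a) does not. Let $T_j\le\tau$ be the first time with $v\le\rho_j$. Then $v_{T_j}=\rho_j+O(\zeta^2)$. From $T_j$ to $T_{j+1}$, the integral in (21) is at most
$$-\rho_j^2\int_{1/2}^12x(1-x)\,dx+O(\zeta^2)=-\frac{\rho_j^2}6+O(\zeta^2).$$
For $0\le j\le m$, put
$$Y_j=\sum_{\rm slow}\beta_i^2\big(2\kappa-\phi_{i,T_j}/\rho_j\big)_+^2\ \in[0,4\kappa^2].$$
By (15), $\phi_{i,T_j}\le\rho_j^{1-D}$, so $Z_j(\bar u_{T_j})=\rho_j^2Y_j$. Since $\phi_i\ge0$ and $\rho_{j+1}<\rho_j$, we also have $Z_j(\bar u_{T_{j+1}})\ge\rho_j^2Y_{j+1}$. Finally, (a) gives $Z_j(u)=Z_j(\bar u)+O(\zeta^4)$. Thus (21) implies
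$$Y_{j+1}\le Y_j-\tfrac16+O(\sqrt\zeta).$$
Summing over $j<m$ gives $m/6\le4\kappa^2+O(\sqrt\zeta)$. For small $\zeta$, this contradicts the choice of $m$.

Steps 1 to 4 together show that $\mathbb P(\tau<\infty)=O(\sqrt\zeta)\le\delta$.

**Step 5: the limit.** We now work on the event $\tau=\infty$. By Lemma A.2, $C$ is nondecreasing and bounded, and $z\to0$ almost surely. By Lemma A.1, SGD converges to a global minimizer. GF also converges, by Lemma 3.2, because $C_0<0$.

*Upper bound.* Since $C_\infty\ge C_0$, we have $p_\infty\le p_{\rm GF}$. Condition (b) gives $p_\infty^2\le(2+\zeta^3)/\kappa$. By (2) and $\sigma_1\ge1$,
$$p_\infty^2\le S_{\rm SGD}/\hat S_D\le(1+O(\varepsilon^2))\,p_\infty^2,\qquad p_{\rm GF}^2\le S_{\rm GF}/\hat S_D.$$
This proves the upper bound in (3).

*Lower bound.* Put $a_\star=\sqrt{\kappa/2}$, and define
$$\Phi:=C-2a_\star M+a_\star^2=\|u-a_\star\beta\|^2-v^2\Big(1-\frac{\sqrt{2s}}{D+1}\Big).$$
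The last bracket lies in $[\frac14,1]$. By (16) and the boundedness of $M$,
$$\Phi_\infty\le\Phi_t+O(\zeta^2)\qquad\text{for every }t.\tag{22}$$
We have $\Phi_0\le a_\star^2+O(\varepsilon)-\alpha^2/4$, so $\Phi_\infty\le a_\star^2$. At the limit $u=w\beta$, and hence $(w-a_\star)^2-v^2\le a_\star^2$. Dividing by $w$ gives
$$1/p-\sqrt{2\kappa}\le v^2p.$$
If $p\le1$, this implies $0\le1/p-p\le\sqrt{2\kappa}$. Squaring gives $p^{-2}\le2+2\kappa$. The same conclusion is trivial if $p>1$. This proves the lower bound in (3).

*Proof of (4).* Suppose that $\beta$ lies within $\sqrt\varepsilon$ of the eigenspace with eigenvalue $\sigma^2$. Then $\sigma^2(1-\varepsilon)\le\|y\|^2\le\varepsilon^2$. So the modes of this eigenspace are slow, and they all have the same $\phi_i$. By (a), (c), and (15), it follows that $u_t=\langle\beta,u_t\rangle\beta+O(\zeta)$ for all $t$.

If $w_\infty\le a_\star$, then $p_\infty^2\ge2/\kappa$ and (4) holds. Otherwise $\langle\beta,u_t\rangle$ starts below $a_\star$, moves in steps of size $O(\zeta)$, and tends to $w_\infty>a_\star$. So $u_t=a_\star\beta+O(\zeta)$ at some time $t$. At that time $\Phi_t\le O(\zeta^2)-\rho_m^2/4$, and (22) gives $\Phi_\infty\le0$. Hence
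$$w_\infty\le a_\star+v_\infty\le a_\star+a_\star^{-1/(D-1)}=\sqrt{\kappa/2}\,\Big(1+(2/\kappa)^{\frac D{2D-2}}\Big).$$
Since $S_{\rm SGD}/\hat S_D\ge w_\infty^{-2}$, this proves (4). ∎
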